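# A Sharp Communication Threshold for Planar Anti-Synchronized Encirclement of Multiple Slow Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two range-sensing agents can estimate the center of $M$ targets from one aggregated number each. This work determines how far such aggregation extends to the radius of the encircling orbit. The agents stay opposite each other in the plane, turn by $\omega$ per step, and follow common rate-limited center and radius commands. The targets start at known positions and move by at most $v$ per step, and their labeled ranges are exact. The radius must keep a prescribed clearance and may exceed the smallest safe value by a slack $\Delta$. For slow targets, fine sampling and large $M$, the required data rate has an asymptotically sharp threshold at $\Delta=2v/\omega$. Just above it, five bits per agent per step suffice for any $M$. For $24v\le\Delta\le(1-\delta)2v/\omega$ with fixed $\delta>0$, the optimal rate has order $Mv/\Delta$. The lower bound holds even if the target-center is stationary and known. It also covers randomized controllers, provided the targets can observe the commands.

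**Index Terms**—Target encirclement, anti-synchronization, range-only measurement, data rate, communication complexity.

## I. Introduction

Encirclement from distance measurements allows small vehicles to watch non-cooperative targets without GPS. For example, a single agent circumnavigates a slowly drifting target in [2], and a group of moving targets in [3]. In [4], a group is encircled from bearings by localizing each member.

Liu, Yuan, Meng, Su and Xie [1] proposed to surround all targets with two agents in anti-synchronization (AS), that is, at opposite ends of a rotating diameter. Related AS schemes treat stochastic targets, obstacles and noisy ranges [5]–[7]. The distinctive feature of [1] is that the target-center is estimated directly. Its output variable [1, (9)–(10)] needs only one weighted sum of squared ranges from each agent. However, the dynamic radius [1, (21)] still combines the two ranges of every target at every step. These ranges are measured on different vehicles, so the traffic between the agents grows with $M$. It is natural to ask whether the radius can be obtained directly as well.

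Communication in encirclement and tracking has been studied through message counts [8], self-triggering [9] and finite-rate belief sharing [10]. General lower bounds are known for control over digital channels [11], [12] and for distributed monitoring [13]. Centers of moving points are tracked with limited position queries in [14]. The closest lower bound is that for the gap-$\ell_\infty$ problem [15], [16], in which two parties hold arbitrary static vectors. It does not settle the present question. Range histories are strongly constrained by the geometry, and a circling agent learns much about each target on its own. To our knowledge, no bound on the necessary data rate was known for this task.

The contributions are the following. All are proved for the planar model of Section II.

1. Whereas the radius law of [1] uses all $M$ range pairs, we give a complete estimate-control law with five bits per agent per step. Its slack is $(1+20\varepsilon)2v/\omega$, where $\varepsilon$ is the small parameter of Assumption 3.
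2. The constant $2$ cannot be improved. For fixed $\delta>0$, small $\varepsilon$ and large $M$, every controller with slack $v\le\Delta\le(1-\delta)2v/\omega$ needs $\Omega_\delta(Mv/\Delta)$ bits per step. No learned predictor, aggregation rule or interactive protocol in the model avoids this.
3. For $\Delta\ge24v$, a second law uses at most $8+360Mv/\Delta$ bits per step. The lower bound therefore has the right order.

*Notations:* The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$ and inner product $\langle z,w\rangle=\operatorname{Re}(z\bar w)$. A superscript $+$ denotes the value at step $k+1$. Information is measured in bits.

## II. Problem Formulation

### A. System models

The targets are points $s_1(k),\dots,s_M(k)$, which may coincide. Their center is $C(k)=\frac1M\sum_js_j(k)$. With $e_k=\exp(\mathrm i\omega k)$, the agents are at

$$x_1(k)=c(k)+r(k)e_k,\qquad x_2(k)=c(k)-r(k)e_k. \tag{1}$$

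This is the planar motion produced by the controller [1, (20)] with the admissible gain $\beta=-1$. Let $b>0$ be the required clearance. We impose the limits

$$|c^+-c|\le2v,\qquad |r^+-r|\le3v,\qquad r\ge b. \tag{2}$$

Agent $a\in\{1,2\}$ measures $l_{aj}(k)=|x_a(k)-s_j(k)|$ for every label $j$. Define

$$d_j(k)=|s_j(k)-c(k)|,\qquad R(k)=\max_jd_j(k),\qquad D=v/\omega .$$

From (1),

$$l_{2j}^2-l_{1j}^2=4r\langle s_j-c,e_k\rangle,\qquad l_{1j}^2+l_{2j}^2=2r^2+2d_j^2. \tag{3}$$

Thus the pooled ranges determine $R(k)$. Up to rounding, [1, (21)] commands the radius $R+b$.

After measuring at step $k$, the agents exchange finitely many bits. The *common information* consists of the initial data, all bits sent so far, and any random coins, which are shared. It determines who speaks next, when the exchange ends, and the commands $c(k+1),r(k+1)$. Each bit may also depend on all past measurements of its sender. Any measurable rule of this kind that obeys (2) is a *controller*. Memory and computation are unrestricted.

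### B. Objective

**Assumption 1.** The targets satisfy $|s_j^+-s_j|\le v$ and $|s_j-C|\le\bar R$, where $\bar R\ge2b$. A *target strategy* chooses the positions at step $k$, subject to these bounds, as functions of the commands $c(\kappa),r(\kappa)$ for $\kappa\le k$.

**Assumption 2.** Both agents know the initial target positions, and $c(0)=C(0)$, $r(0)=R(0)+b$.

**Assumption 3.** With $\bar r=\bar R+2b$,

$$\varepsilon\triangleq\max\Big\{\frac{v}{\omega b},\ \frac{\omega\bar r}{b}\Big\}\le\frac1{100}.$$

Assumption 3 says that the targets are much slower than the agents, and that an agent covers a small part of the clearance in one step. It gives $D\le\varepsilon b$ and $\omega\le\varepsilon/4$.

**Definition 1.** A controller is *$\Delta$-tight* if, for every target strategy and every $k$, with probability at least $2/3$,

$$|c(k)-C(k)|\le7D,\qquad R(k)+b\le r(k)\le R(k)+b+\Delta. \tag{4}$$

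**Definition 2.** The *rate* of a controller is

$$\limsup_{K\to\infty}\frac1K\sup\mathbb E[\text{bits sent at steps }0,\dots,K-1],$$

where the supremum is over initial positions and target strategies. The infimum of the rates of $\Delta$-tight controllers is $\mathcal B(\Delta)$.

**Remark 1.** Against a deterministic controller, a target strategy is simply a fixed set of trajectories. The controllers designed below are deterministic and satisfy (4) at every step. Randomization and errors are allowed only to strengthen the lower bound.

## III. Estimate-Control Law

Two standard tools are used: set-membership estimation [17], and transmission of a quantized value modulo a small integer [18].

### A. Estimator design

**Center.** As in [1], each agent aggregates its squared ranges. Let $L_a=(4rM)^{-1}\sum_jl_{aj}^2$, so that $L_2-L_1=\langle C-c,e_k\rangle$ by (3). Agent $a$ sends $\lfloor L_a/D\rfloor$ modulo $16$, which takes four bits.

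If $|c-C|\le7D$, the difference of the two integers lies in $[-7,7]$, and both agents recover it. They obtain a common number $y_k$ with

$$|y_k-\langle C(k),e_k\rangle|\le D.$$

Set $y_k=\langle C(0),e_k\rangle$ for $k<0$, and let $Q=\lfloor\pi/(2\omega)\rfloor$. The estimate $\hat C(k)$ is defined by

$$\langle\hat C(k),e_k\rangle=y_k,\qquad\langle\hat C(k),e_{k-Q}\rangle=y_{k-Q}. \tag{5}$$

**Radius.** Without communicating, Agent $a$ maintains the compact sets $F_{aj}(0)=\{s_j(0)\}$ and

$$F_{aj}^+=\{z:\operatorname{dist}(z,F_{aj})\le v,\ |z-x_a^+|=l_{aj}^+,\ |z-c^+|\le r^+-b\}. \tag{6}$$

Put $\mathbf n_k=-\mathrm ie_k$. A point $z$ is *behind Agent 1* if $\langle z-c,\mathbf n_k\rangle\ge0$, and *behind Agent 2* if $\langle z-c,\mathbf n_k\rangle\le0$. Each agent is responsible for the half-plane it has just passed:

$$U_a(k)=\max\Big\{|z-c(k)|:\ z\in\bigcup_jF_{aj}(k),\ z\text{ behind Agent }a\Big\}, \tag{7}$$

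with $\max\emptyset=0$. Because the agents are in AS, these half-planes cover the plane.

### B. Controller design

The center command moves straight toward $\hat C(k)$ by the distance $\min\{2v,|\hat C(k)-c(k)|\}$. Given an upper estimate $U(k)$ of $R(k)$, the radius command is

$$r^+=\begin{cases}r+3v,& r<U+b+6v,\\ r-3v,&\text{otherwise.}\end{cases} \tag{8}$$

For $U=\max\{U_1,U_2\}$, each agent needs to send only one bit, namely whether $r<U_a+b+6v$.

**Lemma 1.** The center law keeps $|c-C|\le7D$.

*Proof:* Suppose the bound holds through step $k$. The two projections of $\hat C(k)-C(k)$ in (5) have sizes at most $D$ and $D+Qv\le(1+\pi/2)D$. Since $|\langle e_k,e_{k-Q}\rangle|\le\omega$,

$$(1-\omega)|\hat C-C|^2\le\big(1+(1+\pi/2)^2\big)D^2,$$

so $|\hat C-C|\le3D$.

Let $E=|c-C|$. If $E\le6D$, then $E^+\le6D+3v\le7D$. Otherwise $c$ moves by $2v$ in a direction within $30^\circ$ of $C-c$. Then

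$$|c^+-C|^2\le E^2-2\sqrt3\,vE+4v^2\le(E-v)^2,$$

and $E^+\le E$. ∎

**Lemma 2.** Let $E\ge0$. If $R\le U\le R+E$ and $0\le r-R-b\le E+12v$ at step $k$, then under (8) the latter inequalities also hold at step $k+1$.

*Proof:* Write $\sigma=r-R-b$, and note that $|R^+-R|\le3v$. In the first case of (8), $\sigma<E+6v$ and $\sigma^+\in[\sigma,\sigma+6v]$. In the second, $\sigma\ge6v$ and $\sigma^+\in[\sigma-6v,\sigma]$. ∎

The next lemma bounds what a single agent can confuse behind itself.

**Lemma 3.** Let $\Gamma=(1+17\varepsilon)D$. Suppose that (2) and $r\le\bar r$ hold through step $k$. Let $s,s'$ be two trajectories with $s(0)=s'(0)$ that, through step $k$,

- move by at most $v$ per step,
- stay within distance $r-b$ of $c$, and
- have equal ranges from Agent $a$.

If $s'(k)$ is behind Agent $a$, then

$$|s'(k)-c(k)|\le|s(k)-c(k)|+2\Gamma .$$

*Proof:* By symmetry take $a=1$, and write $x=x_1$. Let $y=(s+s')/2-x$, so $b\le|y|\le2r$. Equal ranges mean that $s'-s$ is orthogonal to $y$. Hence, for a real sequence $t$,

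$$s-x=(1-\mathrm it)y,\qquad s'-x=(1+\mathrm it)y .$$

We first prove by induction that

$$r|t|\le\Gamma\quad\text{at every step at which }\langle y,\mathbf n\rangle\ge0. \tag{9}$$

Initially $t=0$. For the induction step, assume $\langle y^+,\mathbf n^+\rangle\ge0$. Exchanging $s$ and $s'$ if necessary, assume $t^+\ge0$. Put $u=\omega r^+$, so that $v\le\varepsilon u$ and $u\le\varepsilon b$. By (1), (2) and $|1-\exp(-\mathrm i\omega)-\mathrm i\omega|\le\omega^2/2$,

$$|y^+-y-u\mathbf n^+|\le v+2v+3v+u\omega/2\le7\varepsilon u .$$

The speed bound gives $|t^+y^+-ty|\le v$. Therefore

$$|t^+u\,\mathbf n^++(t^+-t)y|\le v+7\varepsilon ut^+. \tag{10}$$

Let $\gamma=\langle y,\mathbf n^+\rangle/|y|$. Since $|y^+-y|\le2u\le2\varepsilon|y|$, we have $\gamma\ge-2\varepsilon$.

If $\gamma\le2\varepsilon$, take the component orthogonal to $y$ in (10). This gives $(1-9\varepsilon)ut^+\le v$, so $r^+t^+\le D/(1-9\varepsilon)\le\Gamma$.

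If $\gamma>2\varepsilon$, then $\langle y,\mathbf n\rangle>0$, because $|\mathbf n^+-\mathbf n|\le\omega$. By induction, $t\le\Gamma/r$. Suppose that $t^+>\Gamma/r^+$. Then $t^+-t\ge-3v\Gamma/(rr^+)$, and hence

$$(t^+-t)\langle y,\mathbf n^+\rangle\ge-6v\Gamma/r^+\ge-8\varepsilon v .$$

The component along $\mathbf n^+$ in (10) now gives $r^+t^+\le D(1+8\varepsilon)/(1-7\varepsilon)\le\Gamma$, a contradiction. This proves (9).

Now consider step $k$. If $\langle y,\mathbf n\rangle\ge0$, let $\chi=(1+\mathrm it)/(1-\mathrm it)$. Then

$$s'-c=\chi(s-c)+(1-\chi)(x-c),$$

with $|\chi|=1$ and $|1-\chi|\le2|t|$. The claim follows from (9).

If $\langle y,\mathbf n\rangle<0$, then $|\langle s-x,\mathbf n\rangle|>\langle s'-x,\mathbf n\rangle\ge0$. The vectors $s-x$ and $s'-x$ have equal lengths and positive components along $c-x$. That component is therefore larger for $s'$, and so $|s'-c|<|s-c|$. ∎

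## IV. Data-Rate Analysis

The two achievable rates are established first, followed by the lower bound. Assumptions 1–3 hold throughout.

**Theorem 1.** If $\Delta\ge(1+20\varepsilon)\,2v/\omega$, then $\mathcal B(\Delta)\le10$ for every $M$.

*Proof:* Use the center law and (8) with $U=\max\{U_1,U_2\}$. Each agent sends five bits per step. We show by induction that $0\le r-R-b\le2\Gamma+12v$.

Suppose this holds through step $k$. By Lemma 1, $r\le\bar R+7D+b+3D\le\bar r$ at those steps. Each $s_j(k)$ belongs to both $F_{1j}(k)$ and $F_{2j}(k)$ and is behind at least one agent. Hence $U\ge R$.

Each point of $F_{aj}(k)$ is the endpoint of a trajectory $s'$ that satisfies the three conditions of Lemma 3 together with $s=s_j$. Hence $U\le R+2\Gamma$, and Lemma 2 completes the induction. Finally,

$$2\Gamma+12v=2D(1+17\varepsilon+6\omega)\le2D(1+20\varepsilon).\qquad∎$$

**Theorem 2.** If $\Delta\ge24v$, then $\mathcal B(\Delta)\le8+360Mv/\Delta$.

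*Proof:* Let $T=\lfloor\Delta/(12v)\rfloor-1\ge\Delta/(36v)$ and $g=3vT$. At multiples of $T$, the agents maintain common numbers $\hat d_j\ge0$ with $|\hat d_j-d_j|\le g$. During the next $T$ steps the errors are at most $2g$. Thus $U=\max_j\hat d_j+2g$ satisfies $R\le U\le R+4g$. Lemmas 1 and 2 give (4), since $4g+12v\le\Delta$.

At the next update, $d_j\in[d_-,d_+]$, where $d_+=\hat d_j+2g$ and $d_-=\max\{\hat d_j-2g,0\}$. Put $q=gd_+/3$. Agent $a$ sends $\lfloor l_{aj}^2/(2q)\rfloor$ modulo $32$. By (3), the sum $\Sigma$ of the two integers satisfies

$$\Sigma\le(r^2+d_j^2)/q<\Sigma+2 .$$

Since $d_+^2-d_-^2\le24q$, at most $27$ consecutive values of $\Sigma$ are possible, and both agents recover it. They then know $d_j^2$ within an interval of length $2q$.

If $x<y$ lie in $[d_-,d_+]$ and $y-x>2g$, then $d_+\le y+4g<3y$, so $y^2-x^2>2gy>2q$. The remaining candidates for $d_j$ therefore form an interval of length at most $2g$. Its midpoint is the new $\hat d_j$. The rate is at most $8+10M/T$. ∎

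**Theorem 3.** For every $\delta\in(0,1)$ there are positive constants $\varepsilon_\delta,M_\delta,\kappa_\delta$, depending only on $\delta$, with the following property. If $\varepsilon\le\varepsilon_\delta$, $M\ge M_\delta$ and $v\le\Delta\le(1-\delta)\,2v/\omega$, then

$$\mathcal B(\Delta)\ge\kappa_\delta\,\frac{Mv}{\Delta}.$$

This remains true if the agents are promised that $C(k)=0$ for all $k$. It also remains true if $(e_k)$ is any prescribed sequence of unit vectors with $|e_{k+1}-e_k|\le\omega$.

The proof needs target motions that encode two private inputs, such that the exact ranges seen by one agent depend on only one input. These motions are built from rods.

A *rod* is a pair $\rho=(A,B)\in\mathbb C^2$ with $|A-B|=2$. Its midpoint is $\mu=(A+B)/2$, and its direction is $\zeta=(A-B)/2=\exp(\mathrm i\phi)$. For a base point $z$ and $p=re_k$, place a target at

$$S(\rho,z)=c+\bar\zeta\,(z-c-p\mu). \tag{11}$$

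Since $A=\mu+\zeta$ and $B=\mu-\zeta$,

$$|S-x_1|=|z-c-pA|,\qquad|S-x_2|=|z-c-pB|. \tag{12}$$

Thus Agent 1 senses only $A$, and Agent 2 only $B$. For the rod $(1,-1)$, the target rests at $z$.

For an integer $n\ge1$, let $\mathcal P_n$ be the list of $2n+1$ index pairs

$$(0,0),(1,0),(1,1),(2,1),\dots,(n,n-1),(n,n).$$

**Lemma 4.** Let $m\ge2$ be an integer and $n=8m^2+4m$. There are functions $A_0,\dots,A_n,B_0,\dots,B_n$ of a real variable $\lambda$, analytic near $0$, with the following properties. For each $(\alpha,\beta)\in\mathcal P_n\cup\{(0,n)\}$, the pair $(A_\alpha,B_\beta)$ is a rod with

$$\mu=\mathrm i\tau\lambda+O(\lambda^2),\qquad\phi=\phi_1\lambda+O(\lambda^2),\qquad|\phi_1|\le2 .$$

Moreover, $\tau=-1$ for $(0,n)$, and $1-2/m\le\tau\le1$ for every pair in $\mathcal P_n$.

*Proof:* An *$A$-move by $\vartheta$* keeps $A$ fixed and adds $\vartheta$ to $\phi$. It changes $\mu$ by $-(\zeta_{\rm new}-\zeta_{\rm old})$, which is $-\mathrm i\vartheta$ to first order. A *$B$-move* keeps $B$ fixed and changes $\mu$ by $+(\zeta_{\rm new}-\zeta_{\rm old})$.

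Start from the rod $\rho_0$ with $\mu=-\mathrm i\lambda$ and $\phi=0$. Generate $\rho_1,\rho_2,\dots$ in three stages.

*Stage 1.* Make an $A$-move by $-2\lambda$. Now $\tau=1$ and $\operatorname{Re}\mu=1-\cos2\lambda$.

*Stage 2.* Repeat $m$ times: an $A$-move by $\lambda/m$, then a $B$-move by $\lambda/m$. The value of $\tau$ alternates between $1-1/m$ and $1$, and $\phi$ returns to $0$. Each pair of moves changes $\mu$ by $(2\cos(\lambda/m)-2)$ times the intermediate direction. At the end,

$$\operatorname{Re}\mu=\xi(\lambda)=(2-1/m)\lambda^2+O(\lambda^3).$$

*Stage 3.* Put $\vartheta=2\arcsin\big(\lambda\sqrt{\xi(\lambda)/(8m^2\lambda^2)}\big)$. This function is analytic near $0$, with $0<\vartheta'(0)\le1/m$. Repeat $m^2$ times: a $B$-move by $-\vartheta$, an $A$-move by $\vartheta$, a $B$-move by $\vartheta$, and an $A$-move by $-\vartheta$. Within each block, $\tau\in[1-2\vartheta'(0),1]$. Each block restores $\phi=0$ and changes $\mu$ by exactly $4\cos\vartheta-4=-\xi/m^2$.

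After $L=1+2m+4m^2$ moves, the rod $\rho_L$ has $\phi=0$ and $\operatorname{Re}\mu=0$ exactly.

The reflection $(A,B)\mapsto(-\bar B,-\bar A)$ sends $(\mu,\phi)$ to $(-\bar\mu,-\phi)$. It preserves $\tau$, exchanges the two kinds of move, and fixes $\rho_0$ and $\rho_L$. Define $\rho_{2L-t}$ as the reflection of $\rho_t$ for $0\le t\le L$. This gives a closed chain whose first move keeps $A$ and whose last move keeps $B$.

Set $(A_\alpha,B_\alpha)=\rho_{\alpha+1}$ for $0\le\alpha\le n=2L-2$. Consecutive rods share an endpoint, so $(A_{\alpha+1},B_\alpha)$ is $\rho_{\alpha+1}$ or $\rho_{\alpha+2}$. Finally, $(A_0,B_n)=\rho_0$. ∎

The next lemma is the gap-$\ell_\infty$ argument of Bar-Yossef, Jayram, Kumar and Sivakumar [16]. Its proof is included because an expected-length form is needed.

Write $\pi_0,\dots,\pi_{2n}$ for the entries of $\mathcal P_n$. The distribution $\mathcal D$ on $\mathcal P_n^N$ draws, independently for each $j$, a uniform $J_j\in\{1,\dots,2n\}$ and then a uniform $Z_j\in\{\pi_{J_j-1},\pi_{J_j}\}$.

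**Lemma 5.** Two parties hold $\alpha,\beta\in\{0,\dots,n\}^N$, respectively, and every $(\alpha_j,\beta_j)$ lies in $\mathcal P_n\cup\{(0,n)\}$. Suppose that, on each such input, the transcript and shared coins of a protocol decide with probability at least $2/3$ whether $(0,n)$ occurs. Then the expected transcript length under $\mathcal D$ is at least $N/(144n^2)$.

*Proof:* Let $d_H^2(P,P')=1-\int\sqrt{PP'}$. We use three standard facts [16].

- The function $d_H$ is a metric.
- Total variation distance is at most $\sqrt2\,d_H$.
- If a fair bit selects $P$ or $P'$, a sample carries at least $d_H^2(P,P')$ bits of information about that bit.

Let $\Pi$ be the transcript and $W$ the coins. Given $W$, the transcripts are prefix-free. Given $(J,W)$, the $Z_j$ are independent. Hence

$$\mathbb E|\Pi|\ge H(\Pi\mid W)\ge I(Z;\Pi\mid J,W)\ge\sum_jI(Z_j;\Pi\mid J,W).$$

Fix $j$. Let $P_{xy}$ be the law of $(W,J_{-j},\Pi)$ when coordinate $j$ is set to $(x,y)$ and the others follow $\mathcal D$. Outside the promise, extend the protocol arbitrarily. The third fact, the Cauchy–Schwarz inequality and the triangle inequality give

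$$I(Z_j;\Pi\mid J,W)\ge\frac1{2n}\sum_{t=1}^{2n}d_H^2(P_{\pi_{t-1}},P_{\pi_t})\ge\frac{d_H^2(P_{00},P_{nn})}{4n^2}.$$

Consecutive entries of $\mathcal P_n$ differ for only one party. So, given $J_{-j}$, the other inputs of the two parties are independent. For fixed coins, the inputs producing a given transcript form a product set. Thus $P_{xy}$ has a density of the form $f_xg_y$, of total mass at most one. Consequently,

$$1-d_H^2(P_{00},P_{nn})=\int\sqrt{f_0f_ng_0g_n}\le\int\frac{f_0+f_n}{2}\sqrt{g_0g_n}\le1-\frac12d_H^2(P_{00},P_{0n}).$$

By correctness, $P_{00}$ and $P_{0n}$ have total variation distance at least $1/3$, so $d_H^2(P_{00},P_{0n})\ge1/18$. Each coordinate therefore contributes at least $1/(144n^2)$. ∎

*Proof of Theorem 3:* Fix a $\Delta$-tight controller. Apply Lemma 4 with $m=\lceil8/\delta\rceil$, and set

$$N=\lfloor M/7\rfloor,\qquad h=\frac{\Delta}{2-\delta},\qquad T=\Big\lceil\frac{16h}{\delta v}\Big\rceil .$$

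Constants in $O(\cdot)$ depend only on $\delta$, and $\varepsilon$ is taken sufficiently small in terms of $\delta$. These choices give

$$h\omega\le(1-\delta/2)v,\qquad\frac{4h}T\le\frac{\delta v}4,\qquad T\le\frac{18\Delta}{\delta v},\qquad vT=O(\varepsilon b). \tag{13}$$

*Step 1: Test instants.* Fix a large horizon $K$. Cover the unit circle by at most $8/\sqrt\delta$ arcs of length $\sqrt\delta$. One arc contains $e_k$ for at least $\sqrt\delta(K-2T)/8$ instants $k\in[T,K-T]$. Among these, greedily choose at least

$$\sqrt\delta\,(K-2T)/(16T) \tag{14}$$

*test instants* that are at least $2T$ apart. Rotate the coordinates so that the arc is centered at $1$. Then $\operatorname{Re}e_{k^*}\ge1-\delta/8$ at every test instant $k^*$. The *window* of $k^*$ is $[k^*-T,k^*+T]$.

*Step 2: Target motion.* Form $N$ groups of seven targets, with base points

$$\mathrm ib,\quad-\mathrm ib/2,\quad-\mathrm ib/2,\quad0,\quad0,\quad0,\quad0 .$$

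The remaining targets always rest at $0$. Outside the windows, every target rests at its base point.

Each window is assigned an input $(\alpha,\beta)$ of Lemma 5. If $|c(k^*-T)|>b/4$, all targets stay at rest. Otherwise the window is *active*. In that case, put $r_0=r(k^*-T)$ and

$$\lambda(k)=\frac h{r_0}\Big(1-\frac{|k-k^*|}T\Big),\qquad\rho_j=\big(A_{\alpha_j}(\lambda(k)),B_{\beta_j}(\lambda(k))\big).$$

Note that $0\le\lambda\le\varepsilon$. The first three targets of group $j$ are placed at $S(\rho_j,z)$, where $z$ is their base point. The next three are placed at $S(\bar\rho_j,0)$, where $\bar\rho_j$ has the conjugate endpoints. By (11), these six positions sum to

$$\begin{aligned}G_j&=6c(1-\operatorname{Re}\zeta)-6p\operatorname{Re}(\bar\zeta\mu)\\&=3c\,(2-\operatorname{Re}A_{\alpha_j}+\operatorname{Re}B_{\beta_j})-\tfrac32p\,\big(|A_{\alpha_j}|^2-|B_{\beta_j}|^2\big).\end{aligned} \tag{15}$$

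The seventh target of every group is placed at $-\frac1N\sum_jG_j$. Therefore $C(k)=0$ exactly. At both ends of the window, $\lambda=0$ and all targets are at their base points.

*Step 3: Admissibility.* In an active window, (2) and (13) give

$$|c|\le b/2,\qquad r=(1+O(\varepsilon))r_0,\qquad|p^+-p|\le(1+O(\varepsilon))r_0\omega .$$

These estimates hold whether or not the controller satisfies (4).

At fixed $\lambda$, one step of $(c,p)$ changes $S$ by $(1-\bar\zeta)(c^+-c)-\bar\zeta\mu(p^+-p)$. Since $|\tau|\le1$, this has size at most $h\omega+O(\varepsilon v)$.

At fixed $(c,p)$, the bounds $|\phi_1|\le2$ and $|z-c|\le3r_0/2$ give

$$|\partial S/\partial\lambda|\le|\phi'|\,|z-c-p\mu|+r|\mu'|\le(4+O(\varepsilon))r_0 .$$

Hence each of the first six targets of a group moves by at most

$$h\omega+4h/T+O(\varepsilon v)\le\big(1-\delta/4+O(\varepsilon)\big)v\le v .$$

In (15), the coefficients $1-\operatorname{Re}\zeta$ and $\operatorname{Re}(\bar\zeta\mu)$ are $O(\lambda^2)$, with derivatives $O(\lambda)$. So the seventh target moves by $O(\varepsilon v)\le v$. Every target stays within $O(h)=O(\varepsilon b)$ of its base point, and hence within $2b\le\bar R$ of $C$. Assumption 1 holds.

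*Step 4: The radius reveals the answer.* Suppose that (4) holds at $k^*$. Then $|c(k^*)|\le7D=O(\varepsilon b)$, so the window is active by (2) and (13). The target farthest from $c$ is one with base point $\mathrm ib$.

Put $w=\mathrm ib-c(k^*)$, so that $w/|w|=\mathrm i+O(\varepsilon)$. At $k^*$ we have $p\mu=\mathrm i\tau he_{k^*}+O(\varepsilon h)$. A target with base point $\mathrm ib$ therefore has

$$|S-c|=|w-p\mu|=|w|-\tau h\operatorname{Re}e_{k^*}+O(\varepsilon h).$$

Now $(1-2/m)\operatorname{Re}e_{k^*}\ge1-3\delta/8$, whereas $\Delta/2=(1-\delta/2)h$. Thus $R(k^*)>|w|+\Delta/2$ if the pair $(0,n)$ occurs, and $R(k^*)<|w|-\Delta/2$ if it does not. By (4),

$$(0,n)\text{ occurs}\iff r(k^*)>|w|+b+\Delta/2 . \tag{16}$$

The right-hand side is determined by the common information.

*Step 5: Counting bits.* Draw the inputs of the windows independently from $\mathcal D$. For a fixed window, define a protocol for Lemma 5 as follows.

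The shared coins supply all earlier inputs and the coins of the controller. Both parties can therefore reproduce the run up to the start of the window. Each party then announces how often each symbol occurs in its own input. This costs $2(n+1)\lceil\log_2(N+1)\rceil$ bits in total. By (15), it makes the position of the seventh targets a known function of the commands.

By (12), the first party can now compute every measurement of Agent 1, and the second every measurement of Agent 2. They simulate the exchanges at steps $k^*-T,\dots,k^*-1$ and answer according to (16). By Steps 3 and 4, the answer is correct with probability at least $2/3$ on every promised input.

By Lemma 5, the expected number of bits sent by the controller at these steps is at least

$$\frac N{144n^2}-2(n+1)\lceil\log_2(N+1)\rceil\ge\frac M{2304\,n^2},$$

provided $M\ge M_\delta$. These sets of steps are disjoint for different windows. Sum over the windows counted in (14), and fix a choice of inputs that attains at least the average. Letting $K\to\infty$ and using (13), the rate is at least

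$$\frac{\sqrt\delta}{16T}\cdot\frac M{2304\,n^2}\ge\frac{\delta^{3/2}}{10^6\,n^2}\cdot\frac{Mv}\Delta .$$

All strategies used have $C\equiv0$, and only $|e_{k+1}-e_k|\le\omega$ was required of the prescribed unit vectors. ∎

**Corollary 1.** Fix $\delta\in(0,1)$. Let $\varepsilon\le\varepsilon_\delta$ and $M\ge\max\{M_\delta,1/\omega\}$. Then

$$\kappa_\delta\frac{Mv}\Delta\le\mathcal B(\Delta)\le376\frac{Mv}\Delta\qquad\text{for }24v\le\Delta\le(1-\delta)\frac{2v}\omega,$$

$$\mathcal B(\Delta)\le10\qquad\text{for }\Delta\ge(1+20\varepsilon)\frac{2v}\omega .$$

*Proof:* Combine Theorems 1–3, noting that $Mv/\Delta\ge M\omega/2\ge1/2$ in the first range. ∎

**Remark 2.** The cost in Theorem 3 is due entirely to the radius, so a perfect center estimator would not reduce it. The tolerance $7D$ in (4) may also be replaced by any larger fixed multiple of $D$. Only $\varepsilon_\delta$ changes.

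## V. Numerical Example

The following values come from closed formulas. No simulation or flight test is reported.

Take $b=100$ m, $\bar R=300$ m, $\omega=0.002$ and $v=2$ mm per step. Then $\varepsilon=0.01$ and $D=1$ m. By Theorem 1, ten bits per step keep the radius within $2.4$ m of the smallest safe value, for any number of targets.

To see where $2D$ comes from, hold $c=0$ and $r=202$ m, and let $\chi=(r+\mathrm iD)/(r-\mathrm iD)$. Consider the trajectories

$$s=\mathrm i(b+De_k),\qquad s'=\mathrm i(\chi b-De_k),\qquad s''=\mathrm i(\bar\chi b-De_k).$$

Each moves by at most $v$ per step. Direct substitution gives $s'-x_1=\chi(s-x_1)$ and $s''-x_2=\bar\chi(s-x_2)$. From ranges alone, Agent 1 never separates $s$ from $s'$, and Agent 2 never separates $s$ from $s''$.

When $e_k=1$, however, $|s|=101$ m, while $|s'|=|s''|<99.001$ m. Each agent thus has an explanation of its own data that puts the target about $2D$ further inside. For one target, a short exchange resolves the doubt. The proof of Theorem 3 creates such a doubt for a constant fraction of the targets at once.

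## VI. Conclusion

For slow planar targets and fine sampling, the direct estimation idea of [1] extends from the center to the radius at a constant data rate, at the price of a slack of about $2v/\omega$. Within the model (1)–(2), reducing this slack by any fixed fraction forces a rate linear in the number of targets. Down to $\Delta=24v$, the optimal rate then has order $Mv/\Delta$.

The lower bound is asymptotic, and its constants have not been optimized. The behavior of the rate as $\delta\to0$ remains open. So do the thresholds for noisy ranges, for three-dimensional motion, and for three or more agents.
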